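\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}

\title{Exploration in Zero Knowledge\\and the Limits of Free Riding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung, Kannan, and Lutz showed that in a stochastic bandit, a free rider can avoid the cost of exploration by watching a single learner. We determine how much of this survives when the losses form an arbitrary fixed sequence. With $k$ arms and $T$ rounds, we construct a public policy that has the optimal regret $O(\sqrt{kT})$ on every sequence. Yet a free rider who sees all actions and losses of $\sqrt{kT}$ independent copies of it has worst-case regret $\Omega(\sqrt{kT})$, just as if she were alone. In contrast, $k$ cooperating players could show her every loss. If she sees only actions, then no number of copies helps. On the hard sequences, the learners explore by checking a zero-knowledge proof that no arm is much better than their default.

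We also show that the construction is essentially optimal. Against $n$ learners with public policies and regret $R$, the free rider's minimax regret is
\[\sqrt T+\sqrt{kR}+\sqrt{kT}\,\min\{1,R/n\}\,,\]
up to a factor of $O(\sqrt{\log k})$. Thus a crowd is guaranteed to be useful only when its size exceeds the regret of its members.
\end{abstract}

\section{Introduction}

A learner who faces unfamiliar options has to try them, and anyone who watches him sees the outcomes without paying for them. Jung, Kannan, and Lutz~\cite{JKL} made this precise for stochastic multi-armed bandits. They proved that a \emph{self-reliant} player with low regret must keep sampling every arm, and they showed how a \emph{free rider} can exploit such a player. By watching one suitably tuned UCB player, even without seeing his rewards, she reduces her regret from order $\log T$ to a constant. These results suggest a general principle: good performance requires exploration, and exploration benefits everyone who can see it.

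We ask how far this principle extends beyond independent, identically distributed rewards. In the \emph{adversarial bandit model}, the losses of $k$ arms over $T$ rounds form an arbitrary table that is fixed in advance. An isolated player has minimax regret $\Theta(\sqrt{kT})$, while a player who sees every loss can achieve $O(\sqrt{T\log k})$. The gap between these rates is the burden of exploration in this model. How many competent players must a free rider watch in order to shed it?

We give the free rider every advantage. She sees what each player sees, and she knows their policies, so she can imitate any of them. In particular, no player can have secret information about the table built into his policy. One might then expect about $k$ players to suffice. We show that the answer grows with the horizon, and that $\sqrt{kT}$ minimax-optimal players can be worth no more than a constant factor.

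The reason is that a player does not need to find the best arm in order to have low regret. He only needs to be convinced that no arm is \emph{much} better than the one he is playing. A table can carry a proof of this fact, and the proof can be arranged so that a large crowd of independent verifiers learns nothing else.

\paragraph{Our results:}
Suppose that $n$ self-reliant players each guarantee regret $R$, where $C\sqrt{kT}\le R\le T$ for a suitable constant $C$, and let
\begin{equation}\label{eq:phi}
\Phi=\sqrt T+\sqrt{kR}+\sqrt{kT}\,\min\{1,R/n\}\,.
\end{equation}
\begin{itemize}
\item There is a public policy with regret $O(R)$ and exponential tails on every table, such that a free rider watching $n$ copies has worst-case regret $\Omega(\Phi)$ (Theorem~\ref{thm:lower}). This is $\Omega(\sqrt{kT})$ whenever $n\le R$.
\item The bound is tight up to a factor of $O(\sqrt{\log k})$, with no logarithmic loss in $T$ or $n$. Any policies that have regret at most $R$ with probability $1/2$ must either match an arm's performance or reveal most of its losses (Theorem~\ref{thm:coverage}). This lets the free rider achieve regret $O(\Phi\sqrt{\log k})$ (Theorem~\ref{thm:upper}).
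\item If the free rider sees only actions, then a single minimax-optimal policy holds her to $\Omega(\sqrt{kT})$ for every $n$ (Theorem~\ref{thm:partial}). In the stochastic model, the actions of one player can suffice~\cite{JKL}.
\item Our tight construction uses losses of high precision, but the phenomenon does not require them. For long horizons, a crowd of $T^{1/13}$ players can be useless even on tables with entries in $\{0,1/T,1/2,1\}$ (Theorem~\ref{thm:four}).
\end{itemize}

\paragraph{Related work:}
Apart from~\cite{JKL}, the closest work is that of Celis and Salehi~\cite{CS}, whose adversarial bandit player sees her neighbors' actions, rewards, and sampling distributions. Their bounds are expressed in terms of those distributions. They give regret $O(\sqrt{T\log k})$ when the neighbors always put constant total probability on each arm, but they do not say what follows from the neighbors having low regret. When the observations can be coordinated, $n$ players yield regret $O(\sqrt{(1+k/n)T\log k})$, as shown by Seldin, Bartlett, Crammer, and Abbasi-Yadkori~\cite{SBCA} and by Cesa-Bianchi, Gentile, Mansour, and Minora~\cite{CGMM}. See Qiu, Zhang, and Cesa-Bianchi~\cite{QZC} for recent distributed results. In stochastic and Bayesian models, Guo et al.~\cite{Guo} and Petriconi, Menet, and Vernade~\cite{PMV} study what a learner's actions reveal, and Barnea, Schlisselberg, and Mansour~\cite{BSM} deter free riding by withholding observations. Our players withhold nothing.

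Cohen, Hazan, and Koren~\cite{CHK} showed that side observations can be useless when an adversary secretly correlates them with the losses. The ``blind cells'' in our lower bound adapt this idea. The new difficulty is that our observations must be chosen by a public policy, and that policy must have low regret on every table.

Our proof system (Lemma~\ref{lem:zk}) is a large-alphabet zero-knowledge PCP in the spirit of Kilian, Petrank, and Tardos~\cite{KPT} and Ishai and Weiss~\cite{IW}. It is assembled from known ideas: polynomial secret sharing~\cite{Shamir,BGW}, proofs by comparing the views of simulated parties~\cite{IKOS}, and consistency tests between planes~\cite{RS}. We prove the version we need. Our free-riding policy combines exponential weights~\cite{ACFS} with implicit exploration~\cite{KNVM}, and its treatment of poorly observed arms is related to small-loss algorithms~\cite{AAGO}.

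\section{Preliminaries}

\subsection*{Adversarial Model}

There are $k\ge2$ arms and $T\ge k$ rounds. A \emph{table} specifies a loss $\ell_i^t\in[0,1]$ for each arm $i\in[k]$ and round $t\in[T]$. It is fixed before play begins and is the same for all players. In each round the players simultaneously pull arms, and each incurs and observes the loss of his own arm. We write $L(i)=\sum_t\ell^t_i$ for the total loss of arm $i$ and $L_p$ for the total loss of player $p$. The \emph{realized regret} of player $p$ is $\hat R_p=L_p-\min_iL(i)$, and his \emph{regret} is $\E[\hat R_p]$.

A \emph{policy} maps each history to a distribution over arms. Any randomized algorithm can be put in this form by conditioning on the history. Players $1,\dots,n$ are \emph{self-reliant}: each uses only his own history and his own independent coins. Player $0$ is the \emph{free rider}, and she knows their policies. Following~\cite{JKL}, we say that she has \emph{full information} if she sees their actions and losses after each round, and \emph{partial information} if she sees only their actions.

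A self-reliant policy is
\begin{itemize}
\item \emph{$R$-adequate} if $\Pr(\hat R\le R)\ge1/2$ on every table, and
\item \emph{$R$-reliable} if $\Pr(\hat R>\lambda R)\le e^{-\lambda}$ on every table and for every $\lambda\ge1$.
\end{itemize}
An $R$-reliable policy is $R$-adequate and has regret at most $2R$. Our upper bound assumes only the weaker guarantee, and our matching lower bound provides the stronger one. All implicit constants are absolute.

\subsection*{Technical Lemmas from Other Sources}

\begin{lemma}[Audibert and Bubeck~\cite{AB}]\label{lem:inf}
There is a constant $C_0$ such that, for all $k$ and $T$, a suitably tuned version of the policy \textsc{Inf} is $C_0\sqrt{kT}$-reliable.
\end{lemma}

This is their high-probability bound for the bandit game against a fixed sequence. If \textsc{Inf} is started in a later round, it has the same guarantee on the remaining rounds, since these can be padded with zeros.

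\begin{lemma}[Auer, Cesa-Bianchi, Freund, and Schapire~\cite{ACFS}]\label{lem:auer}
With $k'\ge2$ arms and $T'\ge1$ rounds, every self-reliant policy has regret at least $\frac1{20}\min\{\sqrt{k'T'},T'\}$ on some table.
\end{lemma}

We use Pinsker's inequality and Hoeffding's inequality, including the forms of the latter for martingales, for maxima of partial sums, and for sampling without replacement. Also, if $X$ is a sum of independent indicators with $\E X\le\mu$, then $\E e^X\le e^{2\mu}$, so
\begin{equation}\label{eq:chernoff}
\Pr(X\ge z)\le e^{2\mu-z}\,.
\end{equation}

\section{A Lower Bound on Coverage}

We begin with an adversarial counterpart of the sample count bounds of~\cite{JKL}. A player who performs at least as well as arm $i$ may be able to ignore it. Any other player must, with constant probability, pull it somewhere in each set of rounds where it loses $R$ in total. A large crowd of such players leaves little of the arm unseen.

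\begin{theorem}\label{thm:coverage}
There is a constant $C_1$ with the following property. Let $R\ge1$, suppose that $n\ge2$ players have $R$-adequate policies, and fix a table and an arm $i$. Let $U$ be the set of rounds in which none of these players pulls $i$. With probability at least $1-ne^{-n/64}$, at least one of the following holds:
\begin{enumerate}
\item[(a)] at least $n/16$ players $p$ have $L_p\le L(i)$;
\item[(b)] $\sum_{t\in U}(\ell_i^t)^2\le Q$, where $Q=C_1(R+TR^2/n^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call player $p$ \emph{ahead} if $\Pr(L_p\le L(i))\ge1/4$. If at least $n/2$ players are ahead, then Hoeffding's inequality gives (a) with probability at least $1-e^{-n/64}$. So assume that $m\ge n/2$ players are not ahead.

Let $p$ be one of them, and let $S$ be a fixed set of rounds with $\sum_{t\in S}\ell^t_i\ge R$. Say that $p$ \emph{hits} $S$ if he pulls $i$ in some round of $S$. Form a second table by setting $\ell_i^t=0$ for $t\in S$, and run $p$ on both tables with the same coins. On the second table, his loss is at most $L(i)$ with probability at least $1/2$. The two runs are identical unless he hits $S$. Since he is not ahead, he hits $S$ with probability at least $1/4$.

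Fix $\theta\in(0,1]$ and let $g=\lceil R/\theta\rceil\le2R/\theta$. Let $U_j$ be the set of rounds $t$ with $\ell_i^t\ge\theta$ in which none of the first $j$ of these $m$ players pulls $i$. If $|U_{j-1}|\ge g$, choose $\lfloor|U_{j-1}|/g\rfloor$ disjoint subsets of $U_{j-1}$ of size $g$, and let $X_j$ be the fraction of them hit by the $j$th player. Then
\[|U_j|\le|U_{j-1}|\left(1-\frac{X_j}{2g}\right).\]
If $|U_{j-1}|<g$, let $X_j=1$. The players are independent, so $X_j$ has mean at least $1/4$ given the runs of the earlier players. Hence $\sum_jX_j\ge m/8\ge n/16$ except with probability $e^{-n/64}$, and then
\[|U_m|\le\frac{2R}{\theta}+T\exp\left(-\frac{n\theta}{64R}\right).\]
Apply this with $\theta_s=2^{-s}$ for $s=1,\dots,\lceil\log_2n\rceil$. Every loss is either below $1/n$ or in some interval $[\theta_s,2\theta_s]$. Therefore, except with probability $ne^{-n/64}$,
\[\sum_{t\in U}(\ell^t_i)^2\le\frac T{n^2}+\sum_s4\theta_s^2\left(\frac{2R}{\theta_s}+Te^{-n\theta_s/(64R)}\right)=O\left(R+\frac{TR^2}{n^2}\right).\qedhere\]
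\end{proof}

\section{Free Riding with Large Crowds}

Theorem~\ref{thm:coverage} suggests that the free rider should compete with the players as well as the arms. She can then abandon any arm whose unseen losses are large, because many players perform at least as well as that arm.

The policy \textsc{BudgetedHedge} does this as follows. With $Q$ as in Theorem~\ref{thm:coverage}, let
\[\eta=\sqrt{\frac{\ln(32k)}{T+kQ}}\qquad\text{and}\qquad\Gamma=2Q+\frac{\ln(T/k)}{\eta}\,.\]
Each arm is an \emph{expert} of initial weight $1/(2k)$, and each self-reliant player is an expert of initial weight $1/(2n)$. The loss $\ell^t_e$ of a player expert $e$ is the loss that this player incurs in round $t$. An arm is \emph{hidden} in a round if no self-reliant player pulls it. In round $t$, the free rider takes these steps.
\begin{enumerate}
\item Draw an expert $e^t$ from the distribution $P^t$ proportional to the weights. If it is an arm, pull it. If it is a player, pull an arm drawn from his policy applied to his history.
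\item For each hidden arm $i$, set $\hat\ell^t_i=\ell_i^t/(P_i^t+\eta\ell_i^t)$ if $e^t=i$, and $\hat\ell_i^t=0$ otherwise. For every other expert $e$, set $\hat\ell^t_e=\ell^t_e$. Multiply the weight of each expert $e$ by $\exp(-\eta\hat\ell_e^t)$.
\item Charge $q_i^t=\ell_i^t\hat\ell_i^t$ to each hidden arm $i$, and $q_i^t=0$ to the other arms. \emph{Drop} any arm whose total charge exceeds $\Gamma$ by setting its weight to zero.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $R\ge\sqrt{kT}$. If all $n$ self-reliant players have $R$-adequate policies, then a free rider with full information can achieve regret $O(\Phi\sqrt{\log k})$ on every table.
\end{theorem}

\begin{proof}
If $n\le R$, she plays \textsc{Inf}. Otherwise she plays \textsc{BudgetedHedge}. Given the past, imitating a player has the same expected loss as that player's own pull, so $\E L_0=\E\sum_t\ell^t_{e^t}$.

Let $i^*$ be a best arm. The exceptional event of Theorem~\ref{thm:coverage} for $i^*$ contributes at most $Tne^{-n/64}=O(1)$ to the regret, since $T\le n^2$. Condition on complete runs of the self-reliant players outside this event. The experts' losses and the hidden arms are now fixed, and $e^t$ still has conditional distribution $P^t$.

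For a hidden arm we have $(P_i^t+\eta\ell_i^t)\hat\ell_i^t=\ell_i^t\one[e^t=i]$. Writing $\E_t$ for expectation given the earlier draws, we obtain
\[\E_t\,\ell^t_{e^t}=\E_t\Big[\sum_eP^t_e\hat\ell_e^t+\eta\sum_iq_i^t\Big]\qquad\text{and}\qquad\sum_eP_e^t(\hat\ell_e^t)^2\le1+\sum_iq_i^t\,.\]
Let $W$ be the final total weight. Dropping arms only decreases the total weight, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, so
\[\sum_{t,e}P_e^t\hat\ell_e^t\le-\frac{\ln W}{\eta}+\frac\eta2\sum_{t,e}P_e^t(\hat\ell_e^t)^2\,.\]
Each charge is at most $1/\eta$, so each arm's total charge is at most $\Gamma+1/\eta$. Hence
\begin{equation}\label{eq:hedge}
\E\sum_t\ell^t_{e^t}\le\E\left[-\frac{\ln W}\eta\right]+\frac{\eta T}2+\frac32k(\eta\Gamma+1)\,.
\end{equation}

In case (a) of Theorem~\ref{thm:coverage}, the player experts ensure that $W\ge e^{-\eta L(i^*)}/32$.

In case (b), we have $\eta q^t_{i^*}\le1$, and $\E_tq^t_{i^*}\le(\ell_{i^*}^t)^2$ in the rounds where $i^*$ is hidden. Since $e^z\le1+2z$ on $[0,1]$, it follows that $\E\exp(\eta\sum_tq^t_{i^*})\le e^{2\eta Q}$. Thus $i^*$ is dropped with probability at most $e^{2\eta Q-\eta\Gamma}=k/T$. If it is dropped, the player experts still give $W\ge e^{-\eta T}/2$. If it is not, then $W\ge\exp(-\eta\sum_t\hat\ell^t_{i^*})/(2k)$, and $\E\sum_t\hat\ell^t_{i^*}\le L(i^*)$.

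In both cases, $\E[-(\ln W)/\eta]\le L(i^*)+\ln(32k)/\eta+k$. By~\eqref{eq:hedge}, the regret is
\[O\left(\sqrt{(T+kQ)\log k}+k\big(1+\ln(T/k)\big)\right).\]
The first term is $O(\Phi\sqrt{\log k})$. The second is $O(k(T/k)^{1/4})=O(\sqrt{kR})$.
\end{proof}

\section{Exploring in Zero Knowledge}

We now construct players against whom Theorem~\ref{thm:upper} is nearly the best possible. We first describe a proof system that can be written into a table, and then a policy that checks it.

\subsection*{Zero-Knowledge Labels}

The next lemma attaches a label to each coordinate of a vector $y$. Pairwise tests on the labels certify that $y$ belongs to a given set, while even a constant fraction of the labels reveals only the corresponding coordinates.

\begin{lemma}\label{lem:zk}
Let $M\ge N\ge6$, let $\Sigma_1,\dots,\Sigma_M$ be finite sets, and let $\G\subseteq\prod_j\Sigma_j$ be nonempty. Call the elements of $[M]$ \emph{positions} and the elements of $[N]$ \emph{keys}. There exist
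\begin{itemize}
\item a finite set of \emph{labels} for each position $j$, each label having a \emph{value} in $\Sigma_j$;
\item a test by which key $a$ \emph{accepts} or \emph{rejects} position $j$, depending only on $a$, $j$, and their two labels; and
\item a random \emph{honest labeling} of all positions for each $y\in\G$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item \emph{Completeness.} An honest labeling for $y$ has values $y$, and every key accepts every position.
\item \emph{Soundness.} In an arbitrary labeling, call a position \emph{suspect} if more than $N/4$ keys reject it. If at most $N/4$ keys are suspect, then some $y\in\G$ agrees with the values at all positions that are not suspect.
\item \emph{Privacy.} If $J\subseteq[M]$ contains at most $N/6$ keys, then the distribution of the honest labels on $J$ depends on $y$ only through $(y_j)_{j\in J}$.
\end{enumerate}
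\end{lemma}

\begin{proof}
Let $d=\lfloor N/6\rfloor$. Take a prime field $\F$ with more than $N$ elements that is large enough to contain a copy of each $\Sigma_j$. The keys are distinct nonzero elements of $\F$. Choose a system of equations of degree at most two, in variables $v_1,\dots,v_M$ and some auxiliary variables, whose solutions project onto $\G$. One such system has auxiliary variables $(z_g)_{g\in\G}$ and equations
\[\sum_gz_g=1\,,\qquad z_gz_{g'}=0\quad(g\ne g')\,,\qquad v_j=\sum_gg_jz_g\quad(j\in[M])\,.\]
Below, $v$ ranges over the variables, $q$ over the equations (written as $q=0$), and $w$ over both.

A label for position $j$ contains a polynomial $O_j$ of degree at most $d$ with $O_j(0)\in\Sigma_j$, and its value is $O_j(0)$. A label for a key $a$ also contains, for each $w$, a symmetric polynomial $f_{a,w}(Y,Z)$ of degree at most $2d$ in each variable, subject to
\begin{equation}\label{eq:local}
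q\big((f_{a,v}(0,0))_v\big)=a\,f_{a,q}(0,0)\qquad\text{for every }q\,.
\end{equation}
Key $a$ accepts position $j$ if $O_j(a)=f_{a,v_j}(0,0)$ and, when $j$ is also a key, $f_{j,w}(a,Z)=f_{a,w}(j,Z)$ as polynomials for every $w$.

\emph{Completeness.} Given $y\in\G$, extend it to a solution. Independently for each $v$, choose a uniformly random polynomial $P_v$ of degree at most $d$ whose constant term is the value of $v$. Each $P_q(X)=q((P_v(X))_v)/X$ is then a polynomial of degree less than $2d$. Next, independently for each $w$, choose $F_w(X,Y,Z)$ uniformly among the symmetric polynomials of degree at most $2d$ in each variable that satisfy $F_w(X,0,0)=P_w(X)$. One such polynomial is $P_w(X)+P_w(Y)+P_w(Z)-2P_w(0)$. The honest labels are $O_j=P_{v_j}$ and $f_{a,w}=F_w(a,Y,Z)$. They satisfy~\eqref{eq:local} and pass every test.

\emph{Soundness.} Let $A$ be the set of keys that are not suspect, so $|A|\ge3N/4>4d$. Fix $w$ and omit it from the notation. For $a,b\in A$, at least $N/2>2d$ keys $c$ accept both $a$ and $b$. For each such $c$,
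\[f_a(b,c)=f_a(c,b)=f_c(a,b)=f_c(b,a)=f_b(c,a)=f_b(a,c)\,.\]
Hence $f_a(b,Z)=f_b(a,Z)$. Fix $A_0\subseteq A$ of size $2d+1$, with Lagrange coefficients $\gamma_b$ such that $g(0)=\sum_{b\in A_0}\gamma_bg(b)$ whenever $\deg g\le2d$. The polynomial $\tilde P_w(X)=\sum_{b\in A_0}\gamma_bf_b(X,0)$ has degree at most $2d$, and for $a\in A$,
\[\tilde P_w(a)=\sum_{b\in A_0}\gamma_bf_a(b,0)=f_a(0,0)\,.\]
By~\eqref{eq:local}, the polynomial $q((\tilde P_v(X))_v)-X\tilde P_q(X)$ vanishes on $A$. Its degree is at most $4d$, so it is zero. Setting $X=0$ shows that $(\tilde P_v(0))_v$ is a solution, so $y=(\tilde P_{v_j}(0))_j$ lies in $\G$. If position $j$ is not suspect, then at least $N/2>2d$ keys in $A$ accept it. Therefore $O_j=\tilde P_{v_j}$, and the value at $j$ is $y_j$.

\emph{Privacy.} Let $K$ be the set of keys in $J$, so $|K|\le d$. For every $v$, the restriction $P_v|_K$ is uniform, whatever the constant term is. These restrictions determine each $P_q|_K$. Thus the joint distribution of $(O_j)_{j\in J}$ and $(P_w|_K)_w$ depends only on $(y_j)_{j\in J}$.

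It remains to show that, given $P_w$, the distribution of $(F_w(a,Y,Z))_{a\in K}$ depends only on $P_w|_K$. Let $V(X)=\prod_{a\in K}(1-X/a)$. Two choices of $P_w$ that agree on $K$ differ by a polynomial $V(X)W(X)$ of degree at most $2d$. Adding
\[V(X)V(Y)V(Z)\big(W(X)+W(Y)+W(Z)-2W(0)\big)\]
is a bijection between the corresponding sets of choices for $F_w$, and it leaves $F_w(a,Y,Z)$ unchanged for every $a\in K$.
\end{proof}

Privacy extends to adaptive reading by the following \emph{simulation}. Suppose that labels have been produced on $J$ and that position $j$ is requested next. Look up $y_j$, choose any $y'\in\G$ that agrees with $y$ on $J\cup\{j\}$, and draw the label of $j$ from the honest labeling for $y'$, conditioned on the labels already produced. If $y\in\G$ and at most $N/6$ keys are requested, this has exactly the distribution of reading an honest labeling for $y$.

\subsection*{The Auditor Policy}

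From now on, $k\ge k_0$ for a sufficiently large constant $k_0$, unless we say otherwise. Arm $k$ is the \emph{default arm}. Let
\[\kappa=k-1\,,\quad D=\sqrt{kT}\,,\quad H=\lfloor T/2\rfloor\,,\quad h=\big\lfloor\sqrt{\kappa H}/40\big\rfloor\,,\quad N=\kappa(H-h)\,.\]
The first $H-h$ rounds form the \emph{ticket phase}, and the $N$ entries of arms $1,\dots,\kappa$ in these rounds are \emph{tickets}. The next $H$ rounds form the \emph{audit phase}. The entries of arms $1,\dots,\kappa$ in these rounds are \emph{cells}, indexed by pairs $(t,i)\in[H]\times[\kappa]$.

A \emph{plan} $(\sigma,x)$ assigns a cell $\sigma(a)$ to each ticket $a$ and a bit $x_c$ to each cell $c$. It is \emph{safe} if $\sigma$ is injective and, for all $i\in[\kappa]$ and $\tau\in[H]$,
\begin{equation}\label{eq:safe}
\big|\{t\le\tau:(t,i)\text{ is in the image of }\sigma\text{ and }x_{t,i}=1\}\big|\ge\tau/2-D\,.
\end{equation}
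Thus a safe plan promises that every arm loses enough on the cells named by tickets. The other $\kappa h$ cells need never be checked.

Apply Lemma~\ref{lem:zk} with the tickets as keys, the cells as the remaining positions, and the safe plans as $\G$. Our policy has parameters $r\ge D$ and $u\in[1/k,1/48]$. Identify the labels of each position with distinct numbers in $[0,u/T]$. An entry of the table is \emph{well formed} if it is
\begin{itemize}
\item $0$ on the default arm in the ticket phase, or $u/2$ on the default arm in the audit phase;
\item a label for $a$, at a ticket $a$; or
\item $\pi+ub$ at a cell $c$, where $\pi$ is a label for $c$ with value $b$.
\end{itemize}
A well-formed entry at a ticket or cell determines its label. Let $\rho=u/r$, and note that $\kappa\rho\le1/48$. The policy $\textsc{Auditor}_{r,u}$ is as follows.
\begin{enumerate}
\item Independently for each round of the ticket phase, \emph{select} at most one of its tickets, each with probability $\rho$. Pull the selected ticket, or the default arm if there is none.
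\item In each round of the audit phase, look for selected tickets whose values are cells of this round. Pull the cell named by the earliest such ticket, or the default arm if there is none.
\item \emph{Abort} as soon as an observed entry is not well formed, or an observed ticket rejects an observed position. After aborting, or after the audit phase, play \textsc{Inf} on the remaining rounds.
\end{enumerate}

Most tables contain no proof, and on them the policy quickly reverts to \textsc{Inf}. The danger is a table that contains a misleading proof, or that departs from its plan. We show that neither does much harm.

\begin{theorem}\label{thm:auditor}
There is a constant $C_2$ such that $\textsc{Auditor}_{r,u}$ is $C_2r$-reliable for all $r\ge D$ and $u\in[1/k,1/48]$.
\end{theorem}

\begin{proof}
Fix a table, a best arm $i^*$, and $\lambda\ge1$. We show that $\hat R=O(\lambda r)$ except with probability $13e^{-\lambda}$. Replacing $\lambda$ by $4\lambda$ then gives the theorem. Since $\hat R\le T$, we may assume that $\lambda\le T/(60r)$. As $H-h\ge T/3$, this gives
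\[10\lambda\le\frac{T}{6r}\le\rho N\le r\,.\]
Assign arbitrary labels to the positions that are not well formed, so that the table defines a labeling. Regard all selections as made in advance, whether or not the player aborts. Any fixed set of $s$ tickets contains no selected ticket with probability at most $e^{-\rho s}$.

\emph{Misleading proofs.} Let $F$ be the event that, for some selected ticket $a$, either $a$ or the cell it names is suspect and yet is accepted by all selected tickets. A suspect position is rejected by at least $N/4-\kappa\ge N/5$ tickets outside the round of $a$. Hence
\[\Pr(F)\le2\rho Ne^{-\rho N/5}\le8e^{-\rho N/10}\le8e^{-\lambda}\,.\]
By Lemma~\ref{lem:inf}, the rounds played by \textsc{Inf} add at most $C_0\lambda r$ to the realized regret, except with probability $e^{-\lambda}$. It remains to compare the player with $i^*$ on the earlier rounds.

A player who aborts in the ticket phase loses at most $2$ in those rounds. If more than $N/4$ tickets are suspect, then he selects one except with probability $e^{-\rho N/4}\le e^{-\lambda}$, and outside $F$ he aborts in the ticket phase. Otherwise, soundness gives a safe plan $(\sigma,x)$ that depends only on the table. If $F$ does not occur and he reaches the audit phase, then every selected ticket $a$ names $\sigma(a)$. Moreover, every cell $c$ that he pulls without aborting has loss at least $ux_c$.

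Let $\tau$ be the number of audit rounds he completes without aborting, and let $A$ be the number of selected tickets. By~\eqref{eq:chernoff}, $A\le2r+\lambda$ except with probability $e^{-\lambda}$. His loss before starting \textsc{Inf} is at most $u\tau/2+A+2$. If $i^*=k$, then $i^*$ has lost at least $u(\tau-A)/2$ by then, and we are done.

\emph{Departures from the plan.} Suppose that $i^*\le\kappa$. Call a cell $c$ of arm $i^*$ \emph{short} if it is in the image of $\sigma$, has $x_c=1$, and has loss less than $u$. Pulling a short cell causes an abort. If the first $\tau$ audit rounds contain $s$ short cells, then by~\eqref{eq:safe} arm $i^*$ loses at least $u(\tau/2-D-s)$ in them. It therefore suffices to show that $s<m=\lceil2\lambda/\rho\rceil$ except with probability $2e^{-\lambda}$, since then $us\le2\lambda r$.

We may assume that there are at least $m$ short cells. Let $S$ be the set of tickets that $\sigma$ sends to the first $m$ of them. Call $a\in S$ \emph{live} if no selected ticket from an earlier round is sent by $\sigma$ to the same round as $a$. If a live ticket is selected, then the player pulls its cell unless he has already aborted, so $s<m$.

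Since $\sigma$ is injective, at most $\kappa m$ tickets are sent to the $m$ rounds in question. Each of them, if selected, prevents at most one ticket of $S$ from being live. The expected number selected is at most $m/48$. By~\eqref{eq:chernoff}, at least $m/2$ tickets are live except with probability $e^{-m/3}\le e^{-\lambda}$.

The number $\nu_j$ of live tickets in round $j$ is determined by the earlier selections. Therefore
\[\one[\text{no live ticket is selected in rounds }1,\dots,j]\cdot e^{\rho(\nu_1+\dots+\nu_j)}\]
is a supermartingale. The probability that at least $m/2$ tickets are live and none is selected is thus at most $e^{-\rho m/2}\le e^{-\lambda}$. The exceptional probabilities sum to at most $13e^{-\lambda}$.
\end{proof}

\section{Free Riding with Auditors}

We will place the best arm's entire advantage in the cells that no ticket names. Auditors never pull these cells. The free rider can pull them, but she cannot tell them apart from the many cells whose tickets nobody has read. We first analyze this situation without labels.

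In the following experiment, $H$ may be any integer in $[T/4,T/2]$, and $h=\lfloor\sqrt{\kappa H}/40\rfloor$. Choose a uniformly random set of $\kappa h$ \emph{blind} cells in $[H]\times[\kappa]$, and let $\sigma$ list the other cells in uniformly random order. Independently, choose a uniformly random arm $I\in[\kappa]$ and a fair bit $\xi_c$ for each cell. Let $x_c=0$ if $c$ is a blind cell of arm $I$, and let $x_c=\xi_c$ otherwise. For the default arm, write $x_{t,k}=\xi_{t,k}=1/2$.

The outcome is \emph{typical} if every arm has at most $D/2$ blind cells and $|\sum_{t\le\tau}(\xi_{t,i}-1/2)|\le D/4$ for all $i$ and $\tau$. Since $h\le D/4$ and $D^2\ge2kH$, Hoeffding's inequality shows that the outcome is typical except with probability $3ke^{-k/4}$.

An \emph{observer} first reads, adaptively, at most $\kappa H/6$ entries of $\sigma$. The cells they name are \emph{cleared}. Then, for $t=1,\dots,H$, she chooses an arm $i^t\in[k]$, after which she may adaptively inspect bits $x_c$ from rounds up to $t$. In total she may inspect at most $20H$ cells that are not cleared. Her \emph{excess loss} is $\Delta=\sum_t(x_{t,i^t}-x_{t,I})$.

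\begin{lemma}\label{lem:blind}
Every observer satisfies $\E\big[\Delta\cdot\one[\text{typical}]\big]\ge h/8$.
\end{lemma}

\begin{proof}
Let $\beta=h/H\le1/20$. Let $\mathbb P_i$ be the distribution of the observer's view given $I=i$, and let $\mathbb P_0$ be its distribution when $x=\xi$. Write $\E_i$ and $\E_0$ for expectations in these experiments.

Call a cell \emph{fresh} if it has been neither cleared nor inspected. There are always at least $\kappa H/2$ fresh cells. Given $I=i$, the likelihood of the current view depends on the blind set only through its intersection with the cleared and inspected cells. Hence all fresh cells have the same conditional probability of being blind, and this is at most $2\beta$. It follows that an uninspected bit has conditional mean in $[1/2-\beta,1/2]$ if it belongs to a fresh cell of arm $i$, and has conditional mean $1/2$ otherwise.

We now follow the argument of~\cite{ACFS}. Let $N_i$ count the rounds with $i^t=i$, and let $V_i$ count the uncleared cells of arm $i$ that are inspected. The chain rule gives
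\[\KL(\mathbb P_0,\mathbb P_i)\le-\tfrac12\ln(1-4\beta^2)\,\E_0V_i\le4\beta^2\,\E_0V_i\,.\]
By Pinsker's inequality, $\E_iN_i\le\E_0N_i+H\beta\sqrt{2\E_0V_i}$. Since $\sum_iV_i\le20H$,
\[\frac1\kappa\sum_{i\in[\kappa]}\E_iN_i\le\frac H\kappa+H\beta\sqrt{\frac{40H}\kappa}\le\frac H\kappa+\frac H{\sqrt{40}}\le\frac H4\,.\]
We also have $\E_i\sum_tx_{t,i^t}\ge H/2-\beta\E_iN_i$ and $\E_i\sum_tx_{t,i}=(H-h)/2$. Therefore $\E\Delta\ge h/4$.

Finally, $\Delta$ is at most $\sum_t(\xi_{t,i^t}-\xi_{t,I})$ plus the number of blind cells in arm $I$. The first term is a martingale with increments in $[-1,1]$. The second has mean $h$ and variance at most $h$. So the positive part of $\Delta$ has $L_2$-norm at most $\sqrt H+\sqrt{h^2+h}\le3h$. By the Cauchy--Schwarz inequality, atypical outcomes contribute at most $3h\sqrt{3ke^{-k/4}}\le h/8$ to $\E\Delta$.
\end{proof}

\subsection*{Full-Information Case}

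A crowd of $n$ auditors reads about an $n\rho$ fraction of the tickets. While this fraction is a small constant, the labels can be simulated and Lemma~\ref{lem:blind} applies. For larger crowds we decrease the scale $u$ of the losses, which lets each auditor check less often.

\begin{theorem}\label{thm:lower}
There is a constant $C$ with the following property. For all $k\ge2$, $n\ge1$, and $C\sqrt{kT}\le R\le T$, there is an $R$-reliable policy such that every free rider with full information about $n$ players using this policy has regret $\Omega(\Phi)$ on some table.
\end{theorem}

\begin{proof}
Let $C=\max\{2,2C_0,C_2\}$. It suffices to give a policy for each of the three terms in~\eqref{eq:phi}.

If all entries of the table are independent fair bits, then the free rider's expected loss is $T/2$ and the best arm's is $T/2-\Omega(\sqrt T)$. So \textsc{Inf} gives the first term. This proves the theorem for $k<k_0$, and we now assume $k\ge k_0$.

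For the second term, let the players pull arm $k$ for $\lfloor R/2\rfloor$ rounds and then play \textsc{Inf}. This policy is $R$-reliable. Give arm $k$ loss $1$ in these rounds, and make all later losses zero. The players reveal nothing, and pulling arm $k$ is useless to the free rider. Lemma~\ref{lem:auer}, applied to the other arms, gives regret $\Omega(\sqrt{kR})$, since $R\ge k$.

For the third term, let $r=R/C$ and $u=\min\{1,r/n\}/48$. We must prove a bound of $\Omega(u\sqrt{kT})$. If $u<1/k$, the first term already gives this. Otherwise let the players use $\textsc{Auditor}_{r,u}$, which is $R$-reliable by Theorem~\ref{thm:auditor}.

Run the experiment with $H=\lfloor T/2\rfloor$. If the outcome is atypical, use the all-zero table, on which the realized regret is zero. If it is typical, then $(\sigma,x)$ is a safe plan. In that case, draw an honest labeling for it, write the corresponding well-formed entries into the two phases, and make all later losses zero. By completeness, no player aborts. The free rider loses at least $u\sum_tx_{t,i^t}$, where $i^t$ is her arm in audit round $t$. Arm $I$ loses at most $u\sum_tx_{t,I}+u$. Hence
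\begin{equation}\label{eq:excess}
\hat R_0\ge u(\Delta-1)\cdot\one[\text{typical}]\,.
\end{equation}

The players' selections are independent of the table, and their expected total number is $n\rho N\le N/48$. By~\eqref{eq:chernoff}, there are at most $N/12$ selections except with probability $e^{-N/24}\le1/T$. Condition on such a set of selections.

On a typical outcome, everything the free rider sees through the audit phase is determined by the labels of
\begin{itemize}
\item the tickets pulled by her or by the players, of which there are at most $N/\kappa+N/12\le N/6$;
\item the cells pulled by the players, all of which are named by those tickets; and
\item the at most $H$ cells that she pulls herself.
\end{itemize}
She sees the label of a cell only after choosing her arm for that cell's round. An observer can therefore run her policy, producing each label by the simulation that follows Lemma~\ref{lem:zk}. To do so, the observer reads $\sigma(a)$ when ticket $a$ is pulled and inspects $x_c$ when cell $c$ is pulled. If no safe plan agrees with the values seen, the observer stops looking and chooses the default arm from then on.

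This observer obeys the limits of the experiment. On every typical outcome, her arms have the same distribution as the free rider's. By Lemma~\ref{lem:blind} and~\eqref{eq:excess}, the conditional expectation of $\hat R_0$ is at least $u(h/8-1)$. Since $\hat R_0\ge-uT$ always holds on these tables,
\[\E\hat R_0\ge(1-1/T)\,u\,(h/8-1)-u=\Omega(u\sqrt{kT})\,.\]
Some fixed table attains this average.
\end{proof}

The proof conditions on the players' selections, so the bound holds even if the free rider is told these selections in advance.

\subsection*{Partial-Information Case}

In the construction above, the actions of a very large crowd would expose the blind cells. When losses are private, we can prevent this by using a fixed list of tickets.

\begin{theorem}\label{thm:partial}
Let $k\ge k_0$, and suppose that all self-reliant players use $\textsc{Auditor}_{D,1/48}$, which is $O(\sqrt{kT})$-reliable. For every $n$, every free rider with partial information has regret $\Omega(\sqrt{kT})$ on some table.
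\end{theorem}

\begin{proof}
Let $\sigma_0$ be a fixed list of the cells in the first $H-h$ audit rounds. Build the table as in the proof of Theorem~\ref{thm:lower}, using the plan $(\sigma_0,x)$. On typical outcomes this plan is safe, because $D/4+D/2+h\le D$. The players' actions through the audit phase then depend only on their coins, so an observer can generate them herself. The free rider sees at most $N/\kappa\le N/6$ ticket labels, whose values are known in advance, and at most $H$ cell labels. The same simulation applies, and Lemma~\ref{lem:blind} and~\eqref{eq:excess} give regret at least $(h/8-1)/48$.
\end{proof}

For $k<k_0$, a table of fair bits gives the same conclusion with players who use \textsc{Inf}.

\subsection*{Losses with Four Values}

The tables above store an entire label in one entry. We can instead spread each label over many rounds, at the cost of a smaller crowd. The players will audit blocks of consecutive cells, and the labels will certify only the block sums.

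\begin{theorem}\label{thm:four}
Let $k_0\le k\le T^{1/13}$. There is a policy that is $O(\sqrt{kT})$-adequate and has regret $O(\sqrt{kT})$ on every table, with the following property. Every free rider with full information about $n\le T^{1/13}$ players using this policy has regret $\Omega(\sqrt{kT})$ on some table with entries in $\{0,1/T,1/2,1\}$.
\end{theorem}

\begin{proof}
The free rider can ignore players, so assume $n=\lfloor T^{1/13}\rfloor\ge k$. For this proof, let
\[B=\lfloor T^{1/4}\rfloor\,,\qquad H=B\left\lfloor\frac T{3B}\right\rfloor,\qquad\rho=\frac1{48n}\,,\qquad N=\kappa\left\lceil\frac{20\ln T}{\kappa\rho}\right\rceil.\]
Then $N=O(n\log T)$, $n\kappa B\le D$, and $B^2\le D$. Note that $T$ is large, since $k\ge k_0$.

\emph{Labels.} Apply Lemma~\ref{lem:zk} with $N$ keys that have a single possible value, and with one more position for each \emph{block} $(b,i)\in[H/B]\times[\kappa]$. Let $\G$ consist of the arrays of block values $y_{b,i}\in\{0,\dots,B\}$ such that
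\[\Big|\sum_{b\le\tau}(y_{b,i}-B/2)\Big|\le D\qquad\text{for all }i\text{ and }\tau\,.\]
These are $O(kT/B)$ conditions, each placing a linear form in an integer interval. Such an interval is a translate of the set of subset sums of $O(\log T)$ integers. Over a prime field of size between $4T$ and $8T$, each condition is therefore expressed by one linear equation and $O(\log T)$ auxiliary variables satisfying $z^2=z$. Using this system in the proof of Lemma~\ref{lem:zk}, a key label has $O(kTN^2\log^2T/B)$ bits, and a block label has $O(N\log T)\le B/2$ bits.

To protect labels that are read only in part, we use the coset coding of Ozarow and Wyner~\cite{OW}. By the Gilbert--Varshamov bound, for large $m$ there is a binary linear code of length $m$, dimension $\lfloor m/2\rfloor$, and distance greater than $m/10$. Let $G$ be its generator matrix, and encode a padded message $\mu$ as a uniformly random $z$ with $Gz=\mu$. Any set of at most $m/10$ coordinates of $z$ is uniform, whatever $\mu$ is, because it supports no nonzero codeword. Encode each block label with $B$ bits, and each key label with $K=O(kTN^2\log^2T/B)$ bits. Write these bits as losses $0$ and $1/T$.

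\emph{Layout.} A well-formed table begins with $N/\kappa$ \emph{slots} of $K$ rounds. In each slot, every arm $i\le\kappa$ carries one key label. This takes $O(T^{51/52}\log^5T)\le T/3$ rounds. Next come $H/B$ \emph{periods}, each consisting of $B$ data rounds followed by $B$ label rounds. In period $b$, arm $i\le\kappa$ has losses in $\{0,1\}$ in the data rounds and then carries the label of block $(b,i)$. The default arm has loss $1/2$ in data rounds and $0$ in all other rounds.

\emph{Policy.} Independently in each slot, the player picks each arm $i\le\kappa$ with probability $\rho$. Independently in each period, he picks each arm $i\le\kappa$ with probability $B/D$. With the remaining probability he picks the default arm. He keeps his arm for the whole slot or period. He aborts at the first loss of the wrong form, string that does not decode to a label, or rejection of a label he has read by a key he has read. He also aborts if a block's value differs from its observed data loss. After aborting, or after the last period, he plays \textsc{Inf}.

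\emph{The player's regret.} Fix any table, a best arm $i^*$, and $\lambda\ge1$. Assign arbitrary labels to malformed positions, and regard all picks as made in advance. There are at most $T^2$ positions, and $e^{-\rho N/4}\le T^{-5}$. So, except with probability $1/T$, every suspect position is rejected by a picked key, and a suspect key is picked if there are more than $N/4$ of them. On this event, either he aborts during the slots, having lost at most $2$, or soundness applies. In the latter case there is a $y\in\G$, depending only on the table, such that every period $b$ that he completes on an arm $i$ has data loss $y_{b,i}$. Here we put $y_{b,k}=B/2$.

Let $X_b=y_{b,i}-B/2$, where $i$ is his pick for period $b$. These variables are independent, and $|X_b|\le B$. For every $\tau$,
\[\sum_{b\le\tau}\E X_b\le\kappa B\le D\qquad\text{and}\qquad\sum_{b\le\tau}\E X_b^2\le\frac{\kappa HB^2}{D}\le D^2\,.\]
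We have $\E e^{X_b/D}\le\exp(\E X_b/D+\E X_b^2/D^2)$. By the maximal inequality for nonnegative supermartingales, all partial sums of the $X_b$ are at most $(2+\lambda)D$ except with probability $e^{-\lambda}$. If he completes $\tau$ periods, his loss before starting \textsc{Inf} is then at most $\tau B/2+(2+\lambda)D+2B+1$.

Call period $b$ \emph{short} if the data loss of $i^*$ is less than $y_{b,i^*}$. In each short period he picks $i^*$ with probability at least $B/D$, and doing so makes him abort. Thus he completes at most $\lambda D/B$ short periods except with probability $e^{-\lambda}$. In that case $i^*$ loses at least $\tau B/2-(1+\lambda)D$ in the completed periods. Together with Lemma~\ref{lem:inf}, this gives $\hat R=O(\lambda D)$ except with probability $3e^{-\lambda}+1/T$. Both guarantees follow.

\emph{The free rider's regret.} Run the experiment of Lemma~\ref{lem:blind}, using the all-zero table on atypical outcomes. On typical outcomes, the block sums of $x$ lie in $\G$. Use $x$ for the data rounds, encode an honest labeling for its block sums, and make all losses after the last period zero. No player aborts, and $\hat R_0\ge\Delta-1$.

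By~\eqref{eq:chernoff}, the players pick at most $N/12$ keys and at most $9H/B$ blocks in total, except with probability $e^{-N/24}+e^{-7H/B}\le1/T$. Condition on such picks. Call a label \emph{opened} once a player starts reading it or the free rider pulls more than a tenth of its bits. She opens at most nine labels in each slot or period. Hence at most $N/12+9N/\kappa\le N/6$ keys are opened.

An observer answers pulls of unopened labels with fair bits. When a label is opened, she produces it by simulation, first inspecting all $B$ cells of its block if it is a block label. She then draws its encoding conditioned on the bits already shown. Each block precedes its label, so these inspections are allowed. Counting the data entries pulled by the players and by the free rider, she inspects at most $9H+9H+H\le20H$ cells. As before, she stops looking if the values contradict $\G$, and her simulation is exact on typical outcomes. Lemma~\ref{lem:blind} now gives
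\[\E\hat R_0\ge(1-1/T)(h/8-1)-1=\Omega(\sqrt{kT})\,.\qedhere\]
\end{proof}

\section{Conclusion}

In stochastic bandits, one learner can bear the burden of exploration for a free rider. On arbitrary loss tables, a learner can explore enough to protect himself while giving an onlooker nothing she can use, even though his policy and all his observations are public. For minimax-optimal learners, the worst case starts to improve only when the crowd has about $\sqrt{kT}$ members. When $T\ge k^3$, about $k\sqrt T$ members are necessary and sufficient to remove the burden, up to factors logarithmic in $k$.

Several questions remain. Our bounds differ by a factor of $\sqrt{\log k}$, and our upper bound does not cover learners whose only guarantee is on expected regret. Our proofs are written in small losses so that reading them is cheap, and we do not know whether the same lower bounds hold for losses in $\{0,1\}$. Finally, the auditors' guarantee relies on the table being fixed before they select their tickets. It would be interesting to know whether a learner who must withstand an adaptive adversary is necessarily more useful to those who watch him.

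\end{document}
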